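# THE EXPONENTS FOR WHICH THE SELECTED MODEL DETERMINES THE FIT IN COMPOSITE BRIDGE REGRESSION

Claude

*Autonomous unpublished manuscript*

Composite bridge regression selects groups, and variables within groups, by adding $\sum_j\lambda_j(\sum_{k\in A_j}|\beta_k|^\mu)^\gamma$ to the residual sum of squares. We ask whether two local minimizers of this criterion can select the same variables and still fit the data differently, and we answer the question for all $\mu,\gamma>0$. If $(\mu-1)(\mu\gamma-1)\ge0$, this never happens, whatever the design and however the groups overlap. Otherwise, there are full-rank designs on which one model carries exponentially many strict local minimizers. The main step writes the composite bridge penalty as an average of group bridge penalties with stable random weights. For $0<\mu,\gamma<1$, with every predictor penalized, we obtain the exact maximal number of local minimizers. In that setting we also give a semidefinite program that locates the local minimizer of a given model without knowing its signs. Its size is polynomial in the dimensions and in numerical bounds on the data and the conditioning. Finally, uniqueness extends to nested bridge penalties, but fails for every smooth, increasing, concave function of the group $\ell_1$ norm that grows more slowly than the logarithm.

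*Key words and phrases.* Bi-level variable selection, composite penalization, local minimizers, positive stable laws, semidefinite programming.

## 1. Introduction.

Predictors often come in groups of which only a few members matter. In the lung imaging study of Chen et al. (2016), a group is a type of airway measurement and its members correspond to airway generations. To select at both levels, these authors composed two bridge penalties, with inner exponent $\mu$ and outer exponent $\gamma$. Other choices of the exponents give the Lasso, the group Lasso, the group bridge [Huang et al. (2009)] and the nonconvex mixed-norm penalties of Hu et al. (2017).

The theory of Chen et al. (2016) concerns the global minimizer, whereas their algorithm is local. Different initial values can certainly lead to different models. Can two local minimizers also select the *same* model and yet disagree, perhaps even about the sign of an effect? If so, finding the right variables does not mean that one has found the estimator described by the theory. If not, all the ambiguity caused by nonconvexity lies in the choice of a subset.

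Uniqueness results for concave penalties usually impose eigenvalue conditions on the design [Zhang and Zhang (2012), Loh and Wainwright (2017)]. Less is known for arbitrary designs. For the $\ell_0$ penalty, the local minimizers are least squares fits of submodels [Nikolova (2013)]. The closest work to ours is Hu et al. (2021), on the ordinary bridge penalty. They show that each *sign pattern* carries at most one local minimizer, which gives at most $3^d$ for $d$ predictors. They also note that an argument of Chen, Xu and Ye (2010) had assumed uniqueness on each support, and they describe that assumption as unclear. We know of no corresponding result for composite penalties.

For the separable bridge penalty, the passage from sign patterns to supports turns out to be short, because a change of sign only strengthens the relevant inequality. Grouping destroys this monotonicity. Indeed, we show that the group exponential Lasso [Breheny (2015)] has a unique fit for each sign pattern but can have exponentially many for one support. The answer for the composite bridge therefore depends on the specific form of the penalty.

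We show that the selected model determines the fit precisely when $(\mu-1)(\mu\gamma-1)\ge0$. Changes of sign are handled with positive stable variables, through a one-sided version of the classical embedding of $\ell_q$ in $L_p$ [Bretagnolle, Dacunha-Castelle and Krivine (1966)]. Nested stable variables of the same kind are used to construct Archimedean copulas [McNeil (2008)]. Comparing two solutions through their second-order conditions is familiar from elliptic equations with convex nonlinearities [Dupaigne (2011)]. Our algorithm follows the general practice of turning a uniqueness proof into a moment relaxation [Lasserre (2001), Barak and Steurer (2014)].

Section 2 gives the classification and its consequences. Section 3 treats computation, and Section 4 discusses limitations. The remaining proofs are in the Appendix.

## 2. Linking the selected model and the fit.

**2.1. *The criterion.*** Let $y\in\mathbb R^n$ and $X\in\mathbb R^{n\times d}$ be arbitrary, and let $A_1,\dots,A_J\subset\{1,\dots,d\}$ be possibly overlapping groups. Consider

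$$
L(\beta)=\ell(\beta)+P(\beta),\qquad \ell(\beta)=\|y-X\beta\|^2,\qquad P=\sum_{j=1}^J\lambda_jf_j,\qquad f_j(\beta)=\Big(\sum_{k\in A_j}|\beta_k|^\mu\Big)^\gamma, \tag{2.1}
$$

where $\mu,\gamma>0$ and $\lambda_j=\lambda c_j>0$. Unmarked norms are Euclidean or operator norms. We write $p=\mu\gamma$ for the degree of homogeneity of $P$.

For $S\subset\{1,\dots,d\}$, let $L_S$ and $P_S$ be the restrictions of $L$ and $P$ to $\mathbb R^S$. They are smooth at vectors with no zero entry. A vector $\beta$ with support $S$ is a *second-order point* if

$$
\nabla L_S(\beta)=0,\qquad \nabla^2L_S(\beta)\succeq0 .
$$

Every local minimizer of $L$ is a second-order point.

**2.2. *Classification of the exponents.***

**THEOREM 2.1.** *Let $\mu,\gamma>0$.*

(a) *Suppose $(\mu-1)(\mu\gamma-1)\ge0$. For every design, response, system of groups and choice of weights, local minimizers $\alpha,\beta$ of (2.1) with the same support satisfy $X\alpha=X\beta$.*

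(b) *Suppose $(\mu-1)(\mu\gamma-1)<0$. There is an integer $d_0$ such that, for every $r\ge1$, some problem with $d=rd_0$ predictors has at least $2^r$ strict local minimizers with full support. The predictors can be taken linearly independent and of equal length, the groups disjoint and of size two, and the weights equal.*

Part (a) covers two regions. When $\mu\ge1$ and $p\ge1$, the criterion is convex and the assertion is standard. The substance lies in the region $\mu\le1$, $p\le1$, which contains the composite bridge and the group bridge. Part (b) includes the penalty $\sum_j\|\beta_{A_j}\|^p$ for every $0<p<1$.

**2.3. *A two-point inequality.*** For vectors $\alpha,\beta$ with no zero entry, define

$$
R_f(\alpha,\beta)=\nabla f(\alpha)^\top(\beta-\alpha)+\tfrac12(\beta-\alpha)^\top\nabla^2f(\alpha)(\beta-\alpha),\qquad \Phi_f(\alpha,\beta)=R_f(\alpha,\beta)+R_f(\beta,\alpha).
$$

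We say that $f$ satisfies the *two-point inequality* if, for all such vectors,

$$
\Phi_f(\alpha,\beta)\le0,\quad\text{with equality only if }\nabla f(\alpha)=\nabla f(\beta). \tag{2.2}
$$

This property is preserved by positive linear combinations.

**PROPOSITION 2.2.** (a) *If a penalty $P_S$ satisfies (2.2), then second-order points $\alpha,\beta$ of $\ell+P$ with support $S$ satisfy $X\alpha=X\beta$.*

(b) *Let $f$ be twice continuously differentiable on $(\mathbb R\setminus\{0\})^2$. Suppose that $\Phi_f>0$ at some pair of points and that $\nabla^2f$ has a negative eigenvalue at some point. Then the conclusion of Theorem 2.1(b) holds for the penalty $\sum_jf(\beta_{A_j})$.*

To prove (a), note that the second-order conditions give $\Phi_{L_S}(\alpha,\beta)\ge0$. Since $\ell$ is quadratic, $R_\ell(\alpha,\beta)=\ell(\beta)-\ell(\alpha)$, and so $\Phi_\ell=0$. Hence $\Phi_{P_S}(\alpha,\beta)\ge0$, and (2.2) gives $\nabla P_S(\alpha)=\nabla P_S(\beta)$. Subtracting the first-order conditions yields $X_S^\top X_S(\alpha-\beta)=0$, as required. Part (b) is proved in Section A.3.

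If $\alpha$ and $\beta$ have the same signs and $g(t)=f(\alpha+t(\beta-\alpha))$ is smooth, the error formula for the trapezoidal rule gives

$$
\Phi_f(\alpha,\beta)=\frac{g''(0)+g''(1)}2-\int_0^1g''(t)\,dt=\frac12\int_0^1t(1-t)g''''(t)\,dt. \tag{2.3}
$$

Within an orthant, then, (2.2) concerns fourth derivatives. Between orthants, the segment crosses singularities of the penalty and (2.3) is unavailable. For $0<\mu,\gamma<1$ we use instead the identity

$$
\Big(\sum_k|\beta_k|^\mu\Big)^\gamma=\frac{\Gamma(1-\mu\gamma)}{\Gamma(1-\gamma)}\,\mathbb E\Big(\sum_kW_k|\beta_k|\Big)^{\mu\gamma}, \tag{2.4}
$$

where the $W_k\ge0$ are independent and $\mathbb Ee^{-tW_k}=e^{-t^\mu}$. Because $\Phi_f$ is linear in $f$, this reduces (2.2) to a weighted group bridge penalty, for which it is an inequality in three real variables.

**2.4. *Consequences for the composite bridge.*** In this subsection and in Section 3, we assume:

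**A1.** $0<\mu<1$, $0<\gamma<1$, and every predictor belongs to at least one group.

**COROLLARY 2.3.** *Under A1, each $S$ supports at most one second-order point, and none if the columns of $X_S$ are dependent. If $X$ has rank $r$, then $L$ has at most*

$$
\sum_{k=0}^r\binom dk\le2^d \tag{2.5}
$$

*local minimizers. If every $r$ columns of $X$ are independent, the sum in (2.5) is attained for almost every $y$ and all sufficiently small $\lambda$.*

In particular, whenever a global minimizer selects the true model, any local minimizer that selects the true model is that same vector.

The CoBRA algorithm of Chen et al. (2016) repeatedly solves

$$
\beta^{(s+1)}=\arg\min_b\Big\{\ell(b)+\sum_kw_k(\beta^{(s)})|b_k|\Big\},\qquad w_k=\frac{\partial P}{\partial|\beta_k|}, \tag{2.6}
$$

where a zero coefficient has infinite weight. Corollary 2.3, combined with the saddle avoidance argument of Lee et al. (2019), describes its limits.

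**PROPOSITION 2.4.** *Assume A1, and let $X$ have full column rank. Outside a Lebesgue null set of initial values, (2.6) converges to a second-order point. Two runs started outside this set whose limits have the same support therefore have the same limit.*

**2.5. *Other composite penalties.*** Define *nested bridge penalties* recursively. A function $\sum_kw_k|\beta_k|$ with $w\ge0$ is one, of degree $1$. A positive linear combination of nested bridge penalties of degree $q$ is one, of degree $q$. If $f$ is one of degree $q$ and $0<\gamma<1$, then $f^\gamma$ is one, of degree $q\gamma$. This allows any number of levels and any overlap.

**THEOREM 2.5.** (a) *The conclusion of Theorem 2.1(a) holds for every sum of nested bridge penalties, and for $\sum_j\lambda_j\log(1+\|\beta_{A_j}\|_1)$.*

(b) *Let $\phi$ be nondecreasing, concave, nonconstant and twice continuously differentiable on $(0,\infty)$, with $\phi(t)=o(\log t)$ as $t\to\infty$. Then the conclusion of Theorem 2.1(b) holds for $\sum_j\phi(\|\beta_{A_j}\|_1)$.*

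Logarithmic growth is thus the slowest that is compatible with uniqueness in this class. The group exponential Lasso, with $\phi(t)=1-e^{-t}$, falls under (b). Since $\phi''''<0$, formula (2.3) shows that it does satisfy (2.2) within each orthant. Its failure is caused entirely by changes of sign.

## 3. Computing the fit of a given model.

Uniqueness does not tell us which of the $2^{|S|}$ orthants contains the local minimizer, and the least squares refit can point to the wrong one. For example, take $P(\beta)=|\beta_1|^{1/2}+|\beta_2|^{1/2}$, $\beta=(1,6^4)^\top$ and $H=-\nabla^2P(\beta)$. Choose $X$ with

$$
(2X^\top X)^{-1}=\tfrac14H^{-1/2}\begin{pmatrix}2&-1\\-1&2\end{pmatrix}H^{-1/2},
$$

and choose $y$ to make $\beta$ stationary. Then $2X^\top X\succ H$, so $\beta$ is a strict local minimizer. The refit $\beta+(2X^\top X)^{-1}\nabla P(\beta)$ has first coordinate $-1$.

**3.1. *A semidefinite program.*** Fix $S\ne\varnothing$. Replace each $A_j$ by $A_j\cap S$ and omit empty groups. Given $\kappa\ge2$ and $0<\delta<1$, put $N=\lceil\kappa/\delta\rceil$ and

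$$
\mathcal G=\{\pm(i\delta)^{1/\mu}:1\le i\le N\},\qquad \mathcal A=\{i\delta:1\le i\le|S|N\}.
$$

For each group, we randomize the value $a\in\mathcal A$ of its inner sum and then, given $a$, the value $t\in\mathcal G$ of each coefficient $k\in A_j$. The corresponding masses $\pi_{ja}\ge0$ and $\pi_{jakt}\ge0$ must satisfy

$$
\sum_a\pi_{ja}=1,\qquad\sum_t\pi_{jakt}=\pi_{ja},\qquad\sum_{k,t}\pi_{jakt}|t|^\mu=a\pi_{ja}. \tag{3.1}
$$

Let $u_{ja}=(\sum_t\pi_{jakt}\,t)_{k\in A_j}$, and read $0/0$ as $0$. The groups are linked through a vector $m\in\mathbb R^S$ and a symmetric matrix $M$. For all $j$ and $k\in A_j$, we require

$$
m_{A_j}=\sum_au_{ja},\qquad M_{kk}=\sum_{a,t}\pi_{jakt}t^2,\qquad M_{A_jA_j}\succeq\sum_a\frac{u_{ja}u_{ja}^\top}{\pi_{ja}},\qquad M\succeq mm^\top. \tag{3.2}
$$

For $b\in\mathbb R^S$, define

$$
\begin{aligned}
D_{ja}(b)&=\mu\sum_{k,t}\pi_{jakt}|t|^\mu(b_k/t-1),\qquad E_{ja}(b)=\mu(1-\mu)\sum_{k,t}\pi_{jakt}|t|^\mu(b_k/t-1)^2,\\
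R_{ja}(b)&=\gamma a^{\gamma-1}\{D_{ja}(b)-\tfrac12E_{ja}(b)\}-\tfrac12\gamma(1-\gamma)a^{\gamma-2}D_{ja}(b)^2/\pi_{ja},
\end{aligned}
$$

and let $\ell(m,M)=\|y\|^2-2y^\top X_Sm+\operatorname{tr}(X_S^\top X_SM)$. The last constraint relaxes the second-order conditions:

$$
\ell(b)-\ell(m,M)+\sum_{j,a}\lambda_jR_{ja}(b)\ge-\epsilon\qquad\text{for all }b\in\mathbb R^S. \tag{3.3}
$$

We minimize $\epsilon\in[0,1]$ subject to (3.1)–(3.3).

This is a semidefinite program. Constraint (3.3) asks that a quadratic form in $(1,b)$ be positive semidefinite. It and the third constraint in (3.2) have the form $F\succeq\sum_iv_iv_i^\top/\pi_i$, where $F$ and the $v_i$ are affine in the variables and $v_i=0$ when $\pi_i=0$. Schur complements turn these constraints, and $M\succeq mm^\top$, into linear matrix inequalities.

**3.2. *Theoretical properties.*** Let $B\ge2$ be an upper bound for $n$, $d$, $J$, $\|X\|$, $\|y\|$ and all $\lambda_j$ and $1/\lambda_j$. A local minimizer $\beta$ with support $S$ is *$\kappa$-regular* if

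$$
\kappa^{-1}\le|\beta_k|\le\kappa\quad(k\in S),\qquad\nabla^2L_S(\beta)\succeq\kappa^{-1}I .
$$

**THEOREM 3.1.** *Assume A1. There is a constant $C=C(\mu,\gamma)$ with the following properties, for every $0<\eta<1$.*

(a) *Let $\kappa\ge B$, and suppose that $S\ne\varnothing$ supports a $\kappa$-regular local minimizer $\beta^*$. For a mesh $\delta$ depending only on $\kappa,\mu,\gamma$, the program (3.1)–(3.3) is feasible and has size at most $\kappa^C$. At any feasible point whose value is within $\kappa^{-C}$ of the optimum, $m$ has the signs of $\beta^*$. Gradient descent started from $m$ comes within $\eta$ of $\beta^*$ in at most $\kappa^C\log(2/\eta)$ steps.*

(b) *Every nonzero global minimizer is $B^C$-regular. Consequently, Algorithm 1 returns $b$ with $L(b)\le\min L+\eta$. For each model it solves one semidefinite program of size polynomial in $B$, and takes a number of gradient steps polynomial in $B$ and $\log(2/\eta)$.*

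---

**Algorithm 1** Global minimization by enumeration of models

Set $\kappa=B^C$, with $\delta$ and $K$ as in Section A.5. For each nonempty $S$ with $|S|\le\operatorname{rank}X$:

Step 1: solve (3.1)–(3.3) to accuracy $\kappa^{-C}$. Discard $S$ if the program is infeasible.

Step 2: starting from $m$, apply $b\leftarrow b-K^{-1}\nabla L_S(b)$ a total of $\lceil2\kappa K\log(K/\eta)\rceil$ times. Discard $S$ if some $|b_k|$ ever lies outside $[(2\kappa)^{-1},2\kappa]$.

Return the vector with the smallest value of $L$ among $0$ and the outputs of Step 2.

---

The exponential factor is the number of models, as in all-subsets regression. Some enumeration is to be expected, since the problem is strongly NP-hard even when the groups are singletons [Chen et al. (2014)].

## 4. Discussion.

Within the family (2.1), the selected model determines the fit exactly when the penalty is either convex or concave on every orthant. This gives a design-free distinction between the composite bridge and competitors such as the Euclidean group bridge and the group exponential Lasso. The negative results concern worst-case designs, and they do not say how often multiple fits occur in data.

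Our proofs use squared error loss through the identity $\Phi_\ell=0$, so they do not cover generalized linear models. Theorem 3.1 is a complexity statement rather than a practical proposal: its bounds are polynomial in the magnitudes of the data, not in their logarithms. It would be useful to remove the grid from the program, and to find a similar program for the region $\mu<\mu\gamma\le1$.

## APPENDIX: PROOFS

**A.1. *The two-point inequality for nested bridge penalties.***

**LEMMA A.1.** *Let $0\le p<1$ and $\chi(u)=u-(1-p)u^2/2$. If $r>0$, $u\le r-1$ and $v\le1/r-1$, then*

$$
\chi(u)+r^p\chi(v)\le0,
$$

*with equality only if $r=1$ and $u=v=0$.*

PROOF. Dividing by $r^p$ replaces $(r,u,v)$ by $(1/r,v,u)$, so assume $r\ge1$. Put $\rho=1+\max(u,0)\in[1,r]$. The function $\chi$ is strictly increasing and nonpositive on $(-\infty,0]$. Hence $\chi(u)\le\chi(\rho-1)$ and $\chi(v)\le\chi(1/r-1)$, and $s\mapsto s^p\chi(1/s-1)$ is strictly decreasing on $[1,\infty)$. Therefore

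$$
\chi(u)+r^p\chi(v)\le\chi(\rho-1)+\rho^p\chi(1/\rho-1)=\Phi_G(1,\rho),
$$

where $G'(t)=t^{p-1}$ for $t>0$. Since $G''''<0$, formula (2.3) shows that the right side is negative unless $\rho=1$, when it is zero. Equality throughout forces $r=\rho=1$. Then $u,v\le0$ and $\chi(u)+\chi(v)=0$, so $u=v=0$. □

**LEMMA A.2.** *Every nested bridge penalty satisfies (2.2), and so does $\log(1+\|\beta\|_1)$.*

PROOF. First take $f(\beta)=(w^\top|\beta|)^p$, with $w\ge0$, $w\ne0$ and $0<p\le1$. Set $a=w^\top|\alpha|$, $b=w^\top|\beta|$, $r=b/a$, and

$$
u=\frac1a\sum_kw_k\operatorname{sgn}(\alpha_k)(\beta_k-\alpha_k),\qquad v=\frac1b\sum_kw_k\operatorname{sgn}(\beta_k)(\alpha_k-\beta_k).
$$

Then $u\le r-1$ and $v\le1/r-1$. Equality holds in either exactly when $\alpha$ and $\beta$ have the same signs on the support of $w$. For $p=1$, we have $\Phi_f=au+bv$, and (2.2) follows. For $p<1$,

$$
\Phi_f=pa^p\{\chi(u)+r^p\chi(v)\}\le0
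$$

by Lemma A.1. Equality implies that $a=b$ and that the signs agree on the support of $w$, so the gradients agree. The logarithm is treated in the same way, with $w=\mathbf 1$, $a=1+\|\alpha\|_1$ and $b=1+\|\beta\|_1$. There $\Phi_f=\chi(u)+\chi(v)$, with $p=0$ in Lemma A.1.

Next, regard a nested bridge penalty $f$ of degree $q$ as a function of $x=|\beta|$. We claim that some random vector $W\ge0$ satisfies

$$
\mathbb Ee^{-W^\top x}=e^{-f(x)}\qquad(x\ge0).
$$

For a linear $f$, take $W=w$. For $\sum_ic_if_i$, take $\sum_ic_i^{1/q}W_i$ with the $W_i$ independent. For $f^\gamma$, take $Z^{1/q}W$, where $Z\ge0$ is independent of $W$ and $\mathbb Ee^{-tZ}=e^{-t^\gamma}$. Such a $Z$ exists for $0<\gamma<1$ [Feller (1971), Section XIII.6]. Homogeneity of $f$ verifies each step, which proves the claim.

For $0<p<q$ and $a\ge0$,

$$
\int_0^\infty(1-e^{-a\tau^q})\tau^{-p-1}\,d\tau=\frac{\Gamma(1-p/q)}p\,a^{p/q}.
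$$

Take $p=q\gamma$, and integrate the identity $1-e^{-\tau^qf(x)}=\mathbb E(1-e^{-\tau W^\top x})$ against $\tau^{-p-1}d\tau$. Tonelli's theorem gives

$$
f(x)^\gamma=\frac{\Gamma(1-p)}{\Gamma(1-\gamma)}\,\mathbb E(W^\top x)^p,
$$

of which (2.4) is a special case.

On compact subsets of the open positive orthant, the first and second derivatives of $(W^\top x)^p$ are bounded by a constant times the integrable variable $(W^\top\mathbf 1)^p$. We may therefore differentiate under the expectation. The first part of the proof now gives $\Phi_{f^\gamma}\le0$. In case of equality, the gradients of the integrand at the two points agree almost surely, and hence so do those of $f^\gamma$. Since (2.2) is preserved by positive linear combinations, the lemma follows. □

**A.2. *The remaining concave exponents.*** Let $f(\beta)=(\sum_k|\beta_k|^\mu)^\gamma$, and let $\alpha$ have no zero entry. In this subsection $\mathbb E$ denotes averaging over $k$ with weights proportional to $|\alpha_k|^\mu$. Given $h$, put

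$$
\xi_k=h_k/\alpha_k,\qquad\bar\xi=\mathbb E\xi,\qquad v_i=\mathbb E(\xi-\bar\xi)^i,\qquad g(t)=f(\alpha+th).
$$

**LEMMA A.3.** *If $0<\mu\le1$ and $0<p\le1$, then*

$$
-g''(0)=pf(\alpha)\{(1-p)\bar\xi^2+(1-\mu)v_2\}, \tag{A.1}
$$

$$
-g''''(0)\ge2pf(\alpha)\{(1-p)\bar\xi^4+(1-\mu)v_2^2\}. \tag{A.2}
$$

PROOF. For small $t$, with $\tau=t/(1+\bar\xi t)$,

$$
g(t)=f(\alpha)(1+\bar\xi t)^p\big[\mathbb E\{1+\tau(\xi-\bar\xi)\}^\mu\big]^\gamma .
$$

The last factor equals

$$
1+\gamma\tbinom\mu2v_2\tau^2+\gamma\tbinom\mu3v_3\tau^3+\Big\{\gamma\tbinom\mu4v_4+\tbinom\gamma2\tbinom\mu2^2v_2^2\Big\}\tau^4+O(\tau^5).
$$

Collecting powers of $t$ gives (A.1) and

$$
-\frac{g''''(0)}{pf(\alpha)}=(1-p)(2-p)(3-p)\bar\xi^4+(1-\mu)(U+Vv_2^2),
$$

where

$$
\begin{aligned}
U&=6(2-p)(3-p)\bar\xi^2v_2+4(2-\mu)(3-p)\bar\xi v_3+(2-\mu)(3-\mu)(v_4-v_2^2),\\
V&=(2-\mu)(3-\mu)-3(p-\mu)(1-\mu)\ \ge\ 3+\mu-2\mu^2\ \ge\ 2 .
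\end{aligned}
$$

The Cauchy–Schwarz inequality gives $v_3^2\le v_2(v_4-v_2^2)$. Thus $U\ge0$ provided that $4(2-\mu)(3-p)\le6(2-p)(3-\mu)$. This holds because $3-p\le2(2-p)$ and $2-\mu\le\frac23(3-\mu)$. Since also $(2-p)(3-p)\ge2$, we obtain (A.2). □

**LEMMA A.4.** *If $0<\mu<p\le1$, then $f$ satisfies (2.2).*

PROOF. With $\rho_k=\beta_k/\alpha_k$, the identity $g'(0)=pf(\alpha)\bar\xi$ and (A.1) give

$$
R_f(\alpha,\beta)=pf(\alpha)\Big\{(2-p)\mathbb E\rho-\frac{1-\mu}2\mathbb E\rho^2+\frac{p-\mu}2(\mathbb E\rho)^2-\frac{3-p}2\Big\}. \tag{A.3}
$$

Since $p>\mu$, replacing $\rho$ by $|\rho|$ cannot decrease this expression, and strictly increases it if some $\rho_k<0$. Hence $\Phi_f(\alpha,\beta)\le\Phi_f(|\alpha|,|\beta|)$, strictly if any signs differ.

When the signs agree, (2.3) and (A.2), applied along the segment, give $\Phi_f\le0$. Equality forces $g''''(0)=0$. Then $v_2=0$, so $\beta$ is a positive multiple of $\alpha$, and either $\beta=\alpha$ or $p=1$. In both cases the gradients agree. □

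This reduction to equal signs is false for $\gamma<1$, as (A.3) shows with $\alpha=(1,1)$, $\beta=(t,-t)$ and $t$ large. That is why Lemma A.2 is needed.

PROOF OF THEOREMS 2.1(a) AND 2.5(a). If $\mu\ge1$ and $p\ge1$, then $L$ is convex and its local minimizers are global. They have a common fit because $\ell$ is strictly convex in $X\beta$. In every other case covered by these statements, $P_S$ is a positive combination of functions treated in Lemmas A.2 and A.4. Proposition 2.2(a) applies. □

**A.3. *Models with many local minimizers.***

PROOF OF PROPOSITION 2.2(b). Write $D_f(\alpha,\beta)=\{\nabla f(\alpha)-\nabla f(\beta)\}^\top(\beta-\alpha)$. Choose $v,\tilde v$ with $\Phi_f(v,\tilde v)>0$, and $w,e$ with $e^\top\nabla^2f(w)e=-1$. As $\tau\to0$,

$$
D_f(w,w+\tau e)=\tau^2+o(\tau^2),\qquad\Phi_f(w,w+\tau e)=o(\tau^2).
$$

Let $z=(v,w,\dots,w)$ and $\tilde z=(\tilde v,w+\tau e,\dots,w+\tau e)$, each with $\lceil(1+|D_f(v,\tilde v)|)/\tau^2\rceil$ repeated blocks. Put $\alpha=(z,\tilde z)$ and $\beta=(\tilde z,z)$, and let $P$ be the sum of $f$ over all blocks. Fix $\tau$ so small that $D_P(\alpha,\beta)$ and $\Phi_P(\alpha,\beta)$ are both positive, and let $d_0$ be the length of $\alpha$.

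Set $h=\beta-\alpha$ and $\Delta=\nabla P(\alpha)-\nabla P(\beta)$, so that $h^\top\Delta>0$. By symmetry,

$$
h^\top\nabla^2P(\alpha)h=h^\top\nabla^2P(\beta)h=\Phi_P(\alpha,\beta)-h^\top\Delta .
$$

For $T>0$, the matrix

$$
Q=\frac{\Delta\Delta^\top}{h^\top\Delta}+T\Big(I-\frac{hh^\top}{\|h\|^2}\Big)
$$

is positive definite and satisfies $Qh=\Delta$. The quadratic forms of $Q+\nabla^2P(\alpha)$ and $Q+\nabla^2P(\beta)$ both take the positive value $\Phi_P(\alpha,\beta)$ at $h$. By a Schur complement, both matrices are positive definite for large $T$.

Coordinates $k$ and $k'=k+d_0/2$ have opposite entries in both $h$ and $\Delta$, so $Q_{kk}=Q_{k'k'}$. Let $e_k$ denote the coordinate vectors. Adding suitable nonnegative multiples of $(e_k+e_{k'})(e_k+e_{k'})^\top$ makes the diagonal of $Q$ constant and preserves the properties above.

Take $X=(Q/2)^{1/2}$, and choose $y$ so that $\nabla L(\alpha)=0$. Then $\nabla L(\beta)=Qh-\Delta=0$. Thus $\alpha$ and $\beta$ are distinct strict local minimizers with full support. A block-diagonal sum of $r$ copies of this problem has at least $2^r$ of them. □

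PROOF OF THEOREM 2.1(b). We check the hypotheses of Proposition 2.2(b) for $f(v)=(|v_1|^\mu+|v_2|^\mu)^\gamma$. For $t>0$, let $g_1(t)=f(1,t)$ and $g_2(t)=f(t,t)$. For small $t$, $g_1''(t)$ has the sign of $\mu-1$, while $g_2''$ has the sign of $p-1$. One of them is negative, so $\nabla^2f$ has a negative eigenvalue somewhere. It remains to find a pair with $\Phi_f>0$.

Suppose $p<2$. Choose $g\in\{g_1,g_2\}$ and $s>0$ with $g''(s)>0$. As $t\to\infty$, both $g'(t)$ and $tg''(t)$ are $O(t^{p-1})$. Hence $\Phi_g(s,t)=\frac12g''(s)t^2+o(t^2)$ is eventually positive.

Suppose $p>2$. Homogeneity gives $\Phi_f(v,-v)=4p(p-2)f(v)>0$.

Suppose $p=2$, so that $\mu<1$. Euler's identities give $f(v)+R_f(v,b)=T_v(b)$, where $T_v(b)=\frac12b^\top\nabla^2f(v)b$. The Hessian is homogeneous of degree zero, so for $t>0$,

$$
\Phi_f(v,t\tilde v)=t^2\{T_v(\tilde v)-f(\tilde v)\}+T_{\tilde v}(v)-f(v).
$$

For small $s$ we have $g_1'''(s)\ne0$. With $v=(1,s)$, some nearby $\tilde v$ therefore has $T_v(\tilde v)>f(\tilde v)$. Now take $t$ large. □

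PROOF OF THEOREM 2.5(b). Let $f(v)=\phi(\|v\|_1)$ on $\mathbb R^2$. The concave function $\phi$ is not affine, so $\nabla^2f$ has a negative eigenvalue somewhere. Choose $a>0$ with $\phi'(a)>0$, and $u>0$ so small that $c=\phi'(a)u+\phi''(a)u^2/2>0$. For $t>a+u$, put

$$
v=\tfrac12(a,a),\qquad\tilde v=\tfrac12(a+u+t,\ a+u-t).
$$

Then $\|\tilde v\|_1=t$ and $\Phi_f(v,\tilde v)=c-t\phi'(t)+t^2\phi''(t)/2$. If this were nonpositive for all such $t$, then dividing by $t$ and integrating would give

$$
\tfrac32\phi(t)-\tfrac12t\phi'(t)\ge c\log t-O(1).
$$

Since $\phi'\ge0$, this contradicts $\phi(t)=o(\log t)$. Proposition 2.2(b) now applies. □

**A.4. *Counting local minimizers, and the limits of CoBRA.*** Under A1, formula (A.1) shows that $H=-\nabla^2P_S$ is positive definite at every vector with support $S$. Write $Q_S=2X_S^\top X_S$.

PROOF OF COROLLARY 2.3. At a second-order point, $Q_S\succeq H\succ0$, so $X_S$ has independent columns. Lemma A.2 and Proposition 2.2(a) then give uniqueness, and (2.5) follows.

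Now suppose that every $r$ columns are independent. For almost every $y$, all least squares coefficients of all models with $|S|\le r$ are nonzero. For small $\lambda$, the implicit function theorem gives a strict local minimizer of $L_S$ near each of these fits. For $b\in\mathbb R^S$ near that minimizer, and small $u$ supported outside $S$,

$$
L(b+u)-L(b)\ge c\sum_k|u_k|^\mu-c'\|u\|_1\ge0
$$

with constants $c,c'>0$. Here we used $(a+U)^\gamma-a^\gamma\ge\gamma(a+U)^{\gamma-1}U$ and the boundedness of the inner sums. Hence each of these points, including $0$, is a local minimizer of $L$. □

PROOF OF PROPOSITION 2.4. We use two standard results.

(i) Suppose $F(x_s)-F(x_{s+1})\ge c\|x_{s+1}-x_s\|^2$ and $\|\nabla F(x_{s+1})\|\le c'\|x_{s+1}-x_s\|$, with $c,c'>0$. If $F$ is real analytic near a cluster point of $(x_s)$, then the sequence converges to that point [Attouch, Bolte and Svaiter (2013), Theorem 2.9].

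(ii) Suppose that the derivative of a local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then the fixed point has an open neighborhood in which the points whose forward orbits never leave it form a null set [Shub (1987), Theorem III.7].

Concavity of $P$ in $|\beta|$ and strong convexity of (2.6) give

$$
L(\beta^{(s)})-L(\beta^{(s+1)})\ge\|X(\beta^{(s+1)}-\beta^{(s)})\|^2 .
$$

The iterates are therefore bounded, and their increments tend to zero. Their supports decrease and eventually equal some $S$, which we may assume nonempty. For $k\in S$, the optimality conditions of (2.6) bound $w_k(\beta^{(s)})$ from above, while $w_k(\beta^{(s)})\ge c|\beta_k^{(s)}|^{\mu-1}$. These coordinates thus stay away from zero, and their signs are eventually constant. From then on,

$$
\beta^{(s+1)}=\beta^{(s)}-Q_S^{-1}\nabla L_S(\beta^{(s)}),\qquad\nabla L_S(\beta^{(s+1)})=\nabla P_S(\beta^{(s+1)})-\nabla P_S(\beta^{(s)}).
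$$

By (i), the iterates converge, and the limit is stationary for $L_S$.

If the limit is not a second-order point, the derivative $Q_S^{-1}H$ of the iteration is invertible there and has an eigenvalue greater than one. Countably many neighborhoods from (ii) cover all such stationary points. Hence some iterate lies in a fixed null subset of $\mathbb R^S$.

Finally, a step from support $S'$ to a nonempty support $S''\subset S'$ with sign vector $\sigma$ has the form

$$
\beta\mapsto Q_{S''}^{-1}\{2X_{S''}^\top y-\operatorname{diag}(\sigma)\,w(\beta)_{S''}\}.
$$

This map is a submersion, because $H$ is invertible. Preimages of null sets under submersions are null, and there are only countably many finite compositions of these maps. The exceptional initial values therefore form a null set. □

**A.5. *Proof of Theorem 3.1.*** Constants $C_1,C_2,\dots$ depend only on $\mu$ and $\gamma$.

*Step 1: every feasible point satisfies*

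$$
\|m-\beta^*\|^2\le2\kappa\epsilon. \tag{A.4}
$$

Put $g_j=\nabla f_j(\beta^*)$. Differentiation gives $-\nabla^2f_j(\beta^*)=\Lambda_j+\theta_jg_jg_j^\top$, where $\Lambda_j$ is diagonal and $\theta_j=(1-\gamma)/\{\gamma f_j(\beta^*)\}>0$. Vectors and matrices indexed by $A_j$ are padded with zeros where necessary.

Fix $j,a$ with $\pi_{ja}>0$. Let $\nu_{kt}=\pi_{jakt}/\pi_{ja}$ and $\bar m=u_{ja}/\pi_{ja}$. The function

$$
F(z)=\Big(\sum_{k,t}\nu_{kt}|z_{kt}|^\mu\Big)^\gamma
$$

is a nested bridge penalty in the variables $z_{kt}$. Consider the points $z_{kt}=t$ and $z^*_{kt}=\beta^*_k$. By (3.1), $F(z)=a^\gamma$ and $F(z^*)=f_j(\beta^*)$. Direct differentiation gives $R_F(z,z^*)=R_{ja}(\beta^*)/\pi_{ja}$ and

$$
R_F(z^*,z)=g_j^\top(\bar m-\beta^*)-\frac12\sum_{k,t}(\Lambda_j)_{kk}\nu_{kt}(t-\beta_k^*)^2-\frac{\theta_j}2\{g_j^\top(\bar m-\beta^*)\}^2 .
$$

By Lemma A.2, $-R_F(z,z^*)\ge R_F(z^*,z)$. Define

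$$
\Sigma=M-m\beta^{*\top}-\beta^*m^\top+\beta^*\beta^{*\top}\succeq(m-\beta^*)(m-\beta^*)^\top .
$$

Multiplying the inequality by $\pi_{ja}$, summing over $a$ and using (3.2), we obtain

$$
-\sum_aR_{ja}(\beta^*)\ge g_j^\top(m-\beta^*)+\tfrac12\operatorname{tr}\{\nabla^2f_j(\beta^*)\Sigma\}.
$$

Also, $\ell(m,M)-\ell(\beta^*)=\nabla\ell(\beta^*)^\top(m-\beta^*)+\frac12\operatorname{tr}(Q_S\Sigma)$. Constraint (3.3) at $b=\beta^*$, together with $\nabla L_S(\beta^*)=0$, now gives

$$
\epsilon\ge\tfrac12\operatorname{tr}\{\nabla^2L_S(\beta^*)\Sigma\}\ge\|m-\beta^*\|^2/(2\kappa).
$$

*Step 2: some feasible point has small $\epsilon$.* On the set where $(2\kappa)^{-1}\le|b_k|\le2\kappa$ for all $k\in S$, the second and third derivatives of $L_S$ have operator norm at most $K=\kappa^{C_1}\ge2$. Put $\varrho=1/(2\kappa K)$. On the ball of radius $\varrho$ about $\beta^*$, the signs are constant and

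$$
(2\kappa)^{-1}I\preceq\nabla^2L_S\preceq KI. \tag{A.5}
$$

Round each $|\beta_k^*|^\mu$ up to a multiple of $\delta$, keeping the sign. This gives $\tilde\beta\in\mathcal G^S$ with $\|\tilde\beta-\beta^*\|\le\kappa^{C_2}\delta$, and its inner sums lie in $\mathcal A$. The point masses at $\tilde\beta$, with $m=\tilde\beta$ and $M=\tilde\beta\tilde\beta^\top$, satisfy (3.1) and (3.2). For them, the left side of (3.3) is $R_{L_S}(\tilde\beta,b)$. If $\kappa^{C_2}\delta\le\varrho$, then (A.5) gives

$$
R_{L_S}(\tilde\beta,b)\ge-\kappa\|\nabla L_S(\tilde\beta)\|^2\ge-\kappa K^2\kappa^{2C_2}\delta^2 .
$$

With $\delta=\kappa^{-C_3}$ and $C_3$ large, the optimal value is therefore at most $\varrho^2/(4\kappa)$, and the program has size polynomial in $\kappa$.

*Step 3: refinement.* By (A.4), any feasible point whose value is within $\varrho^2/(4\kappa)$ of the optimum has $\|m-\beta^*\|\le\varrho$. In particular, $m$ has the signs of $\beta^*$. By (A.5), a gradient step of size $1/K$ from any point of this ball multiplies the distance to $\beta^*$ by at most $1-\varrho$. This proves (a).

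*Step 4: regularity of global minimizers.* Let $\hat\beta\ne0$ be a global minimizer with support $S$ and inner sums $a_j$. Since $\lambda_ja_j^\gamma\le L(0)=\|y\|^2$, all $a_j$ and $|\hat\beta_k|$ are at most $B^{C_4}$. For $k\in S\cap A_j$, the second-order condition gives

$$
2\|X\|^2\ge\lambda_j\,p(1-\mu)a_j^{\gamma-1}|\hat\beta_k|^{\mu-2},
$$

so $|\hat\beta_k|\ge B^{-C_5}$.

Take $h\in\mathbb R^S$ with $\max_k|h_k/\hat\beta_k|=1/2$, and put $G(t)=L(\hat\beta+th)$. This function is smooth on $[-1,1]$. For some $\tau\in(-1,1)$,

$$
0\le G(1)+G(-1)-2G(0)=G''(0)+G''''(\tau)/12 .
$$

Apply (A.2) at $\alpha=\hat\beta+\tau h$. Every group contributes a nonnegative amount to $-G''''(\tau)$. Choose an index $k$ attaining the maximum above and a group $j$ containing it. Then $|\xi_k|\ge1/3$. Since $p<\mu$ and $\mathbb E\xi^2=\bar\xi^2+v_2$, this group contributes at least

$$
\lambda_j\,p(1-\mu)f_j(\alpha)(\mathbb E\xi^2)^2\ge\lambda_j\,p(1-\mu)f_j(\alpha)\Big(\frac{|\alpha_k|^\mu}{9\sum_{l\in A_j}|\alpha_l|^\mu}\Big)^2\ge B^{-C_6}.
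$$

Thus $h^\top\nabla^2L_S(\hat\beta)h\ge B^{-C_6}/12$, while $\|h\|\le B^{C_4+1}$. It follows that $\hat\beta$ is $B^C$-regular for large $C$.

On the support of $\hat\beta$, Step 3 shows that Algorithm 1 produces $b$ with $\|b-\hat\beta\|\le\varrho\eta/K$. By (A.5), $L(b)\le L(\hat\beta)+\eta$. If the global minimizer is $0$, it is already among the candidates. This proves (b). □
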